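# On the Realizability of Completely Local-Global Functions by Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask which Completely Local-Global (CLG) functions come from games. A game *induces* a function if the two agree on every comparison between neighboring strategies. Games may be arbitrarily large, and the vertices that do not serve as coordinates are played optimally. Stochastic games are assumed to be stopping, and parity games are evaluated by the Vöge–Jurdziński measure.

In dimension two, every CLG-function is induced by a simple stochastic game, and every Completely Unimodal (CU) function by a parity game. In dimension three the classes separate: parity games induce strictly fewer CU-functions than stochastic games, and these do not induce all CU-functions. Moreover, no local axioms describe the stochastic class. For every $k$ we construct a three-dimensional CU-function that no game induces, although a one-player game induces each of its restrictions to $k$ choices per coordinate. We also construct a CU-function on a hypercube of dimension $O(k)$ that no game induces, although stochastic games induce all its $k$-faces.

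**Contents.** 1 Introduction. 2 Games and the Functions They Induce. 3 Dimension Two. 4 Dimension Three. 5 Hypercubes. 6 Application to Parity Games. 7 Conclusions.

## 1 Introduction

Björklund, Sandberg, and Vorobyov [3] proposed CLG-functions as the combinatorial structure behind parity and simple stochastic games. They showed that strategy evaluations are CLG, that the class is closed under maximizing over some coordinates (projection), and that membership can be checked on $2\times2$ substructures.

We study the converse question: '*is every CLG-function the evaluation of some game, and if not, which axioms are missing?*' We put no bound on the size of the game, so any obstacle we find is structural.

Several lines of earlier work bear on this question.

**A.** The improving switches of a CU-function form an acyclic unique sink orientation of a cube [12] or a grid [7]. Baligács, Disser, and Mosis [2] proved that a randomized algorithm needs $d^{\Omega(\log d)}$ queries to find the sink of such an orientation of the $d$-cube, when a query reveals the edge directions at one vertex. It is therefore of interest to know what else is true of the orientations that come from games.

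**B.** Much is known when the size of the instance is tied to the size of the orientation. Few orientations come from P-matrix linear complementarity problems [6], and those that do satisfy the Holt–Klee condition [7]. Klaus [8] described the orientations of stochastic games in which the vertices of both players are coordinates. Maat [9] related strategy improvement in nondegenerate deterministic games to the simplex method, and winning strategies to lopsided sets. Counting gives no obstacle in our setting, because the hidden part of a game has arbitrarily many parameters.

**C.** The closest earlier work is that of Felsner, Gärtner, and Tschirschnitz [5], partly extended to higher dimensions by Roch [10]. It shows that already in dimension two some orientations violate the Holt–Klee condition, and that some others still do not come from linear programs. We show that games realize all of them (Theorems 3.2 and 6.3).

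**D.** Our main results are that games fail to do so in dimension three, and that for stochastic games the failure cannot be detected on substructures of bounded size (Theorems 4.5 and 5.1). The construction uses a long cyclic system of inequalities that becomes solvable when cut anywhere. This idea comes from measurement theory; see Scott and Suppes [11]. The work here lies in making edge directions alone force such inequalities on an unknown game.

**E.** Finally, the two kinds of games treated together in [3] have different combinatorial structure. A one-player stochastic game with three vertices and six choices in each induces a CU-function that no parity game of any size induces under the measure of [14] (Theorem 6.4).

**Outline.** Section 2 gives the definitions and tools. Sections 3, 4, and 5 treat stochastic games in dimension two, in dimension three, and on hypercubes. Section 6 treats parity games.

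## 2 Games and the Functions They Induce

**Notational Conventions.** A *hyperstructure* of dimension $d$ is a product $\mathcal P=\prod_{j=1}^d\mathcal P_j$ of disjoint finite sets of *actions*. Its elements are *strategies*, and a product of nonempty subsets is a *substructure*. For $a\in\mathcal P_j$, we write $\sigma[a]$ for the result of switching coordinate $j$ of $\sigma$ to $a$. Strategies that differ in exactly one coordinate are *neighbors*, and a *line* is obtained by letting one coordinate vary. For $x\in\mathbb R^d$ put $M(x)=\max(0,x_1,\dots,x_d)$. □

A function on $\mathcal P$ with partially ordered values and comparable neighbors is *CLG* [3] if the following holds on every substructure: each local maximum is global, any two local maxima are joined by a path of local maxima, and the same is true for minima. We call an injective real-valued CLG-function *CU*. A function is *strict* if neighbors never have equal values. Edges between neighbors are directed towards the better one.

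We consider simple stochastic games [4] with arbitrary outdegrees and rational probabilities. They are always *stopping*: a sink is reached with probability one, whatever the players do.

**Definition 2.1 (Marked game)** *A marked game is a stochastic game with distinguished Max vertices $1,\dots,d$. Let $\mathcal P_j$ be the set of edges leaving $j$. Let $v_j(\sigma)$ be the value of vertex $j$ when the marked vertices follow $\sigma\in\mathcal P$ and both players play optimally elsewhere. The game* induces *$f$ if, for all neighbors $\sigma,\tau$ differing in coordinate $j$, the values $f(\sigma),f(\tau)$ compare in the same way as $v_j(\sigma),v_j(\tau)$.* □

A marked game is *plain* if all Max vertices are marked, and *one-player* if in addition Min has no vertices. Plain games give the strategy evaluations of [3], and general marked games give their projections.

It is convenient to replace a game by its one-step operators.

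**Definition 2.2 (System)** *A* system *assigns to each action $a$ a map $T_a:\mathbb R^d\to\mathbb R$ such that, for some $0<\lambda<1$,*
$$T_a(y)-T_a(x)\le\lambda M(y-x)\quad\text{for all }x,y.\tag{1}$$
*For $\sigma\in\mathcal P$, let $v(\sigma)$ be the unique solution of $x_j=T_{\sigma_j}(x)$, $j=1,\dots,d$. Inducing a function is defined as for games.* □

The next lemma is standard. The rescaling in its proof is the weighted norm technique of dynamic programming [13].

**Lemma 2.3**

1. *A function induced by a marked game is induced by a system.*
2. *Suppose each map of a system is built by minima and maxima from finitely many rational maps $x\mapsto q+px_k$ with $0\le p<1$. Then the system is that of a marked game, up to an increasing affine change of all values. The game is plain if no maxima occur, and one-player if no minima occur either.*

**Proof.** 1. Let $z_j$ be the largest expected number of visits to marked vertices in a play from $j$, counting the start. It is finite because the game is stopping. For $a\in\mathcal P_j$, let $S_a(x)$ be the value of the game that starts along $a$ and ends at a sink or at the next marked vertex $k$, which pays $x_k$. The optimality equations give $v_j(\sigma)=S_{\sigma_j}(v(\sigma))$.

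Each pair of positional strategies in this game has a payoff $q+\sum_kp_kx_k$, where $p_k\ge0$ and $1+\sum_kp_kz_k\le z_j$. Hence $T_a(x)=S_a(z_1x_1,\dots,z_dx_d)/z_j$ satisfies (1). The fixed points of this system have entries $v_j(\sigma)/z_j$.

2. Write $q+px_k=(1-p)r+px_k$. One increasing affine change of all values moves every $r$ into $[0,1]$. The map is then a random vertex that goes to $k$ with probability $p$, and otherwise goes to the sinks with expected payoff $r$. Minima and maxima become Min vertices and unmarked Max vertices. □

**Lemma 2.4 (Maximum principle)** *In every system the following hold.*

1. *For $a\in\mathcal P_j$, the numbers $v_j(\sigma[a])-v_j(\sigma)$ and $T_a(v(\sigma))-v_j(\sigma)$ have the same sign. If they are nonnegative, then $v(\sigma[a])\ge v(\sigma)$ in all coordinates.*
2. *If the largest entry of $v(\tau)-v(\sigma)$ is positive and is attained at $j$, then $\sigma[\tau_j]$ is better than $\sigma$, and $\tau[\sigma_j]$ is worse than $\tau$. In particular $\sigma_j\ne\tau_j$.*
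3. *There is no cycle of improving switches. If no neighbors are tied, then $v$ is injective, and every substructure has exactly one local maximum and one local minimum.*

**Proof.** Put $\Delta=v(\tau)-v(\sigma)$. If $\sigma_k=\tau_k$, then $\Delta_k\le\lambda M(\Delta)$ by (1). So a positive largest entry of $\Delta$, or of $-\Delta$, occurs only where $\sigma$ and $\tau$ differ.

1. Let $\tau=\sigma[a]$ and $\Delta_j\ge0$. Then $M(-\Delta)=0$ and $M(\Delta)=\Delta_j$. Thus $\Delta\ge0$, and (1) gives
$$(1-\lambda)\Delta_j\le T_a(v(\sigma))-v_j(\sigma)\le\Delta_j.$$
The case $\Delta_j\le0$ is symmetric.

2. By (1), $T_{\tau_j}(v(\sigma))\ge v_j(\tau)-\lambda\Delta_j>v_j(\sigma)$ and $T_{\sigma_j}(v(\tau))\le v_j(\sigma)+\lambda\Delta_j<v_j(\tau)$. Now apply part 1.

3. An improving switch increases $\sum_jv_j$. If $v(\sigma)=v(\tau)$ and $\sigma_j\ne\tau_j$, then $\sigma$ and $\sigma[\tau_j]$ are tied by part 1. By part 2, two local maxima of a substructure have the same vector $v$, and so do two local minima. □

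We also need to pass from arbitrary systems back to games, with some control over the actions not in use. Let $f$ be strict. Call a linear order $<_{\sigma,j}$ on $\mathcal P_j$ *admissible* if the actions above $\sigma_j$ are exactly those that improve $\sigma$. The final formula in the next proof is the familiar min-max representation of monotone nonexpansive maps; see [1].

**Lemma 2.5 (Interpolation)** *Let a strict function $f$ be induced by a system, and choose an admissible order for every pair $(\sigma,j)$. Then $f$ is induced by a system $T'$ of the form in Lemma 2.3(2), with fixed points $u(\sigma)$, in which the numbers $T'_a(u(\sigma))$, $a\in\mathcal P_j$, are ordered by $<_{\sigma,j}$. In particular, a marked game induces $f$.*

**Proof.** Let $T$ and $v$ belong to the given system. Number the strategies $t(\sigma)=1,\dots,N$ by nondecreasing $\sum_jv_j(\sigma)$. If $t(\tau)>t(\sigma)$, then $v(\tau)-v(\sigma)$ has a positive entry, since $v$ is injective. Put $u_j(\sigma)=v_j(\sigma)+Kt(\sigma)$, with $K$ so large that every $u_j$ increases strictly with $t$.

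For $a\in\mathcal P_j$, choose rationals $p_a(\sigma)\in[0,\frac12]$ that increase along $<_{\sigma,j}$, and set
$$r_a(\sigma)=\begin{cases}N+1-t(\sigma)+p_a(\sigma)&\text{if $a$ improves }\sigma,\\0&\text{if }a=\sigma_j,\\-t(\sigma)+p_a(\sigma)&\text{if $a$ worsens }\sigma.\end{cases}$$
Let $g_a(\sigma)=u_j(\sigma)+\eta r_a(\sigma)$. We claim that for small rational $\eta>0$,
$$g_a(\tau)-g_a(\sigma)<M(u(\tau)-u(\sigma))\quad\text{whenever }\sigma\ne\tau.\tag{2}$$

The inequality is already strict at $\eta=0$, unless $t(\tau)>t(\sigma)$ and $j$ attains the largest entry of $v(\tau)-v(\sigma)$. In that case (1) gives
$$T_a(v(\tau))-v_j(\tau)<T_a(v(\sigma))-v_j(\sigma).$$
By Lemma 2.4(1), either $r_a(\tau)$ has a smaller sign than $r_a(\sigma)$, or the two have the same nonzero sign. Either way $r_a(\tau)<r_a(\sigma)$, which proves (2).

The inequalities (2) are strict. They therefore survive a small perturbation that makes $u$ rational, and multiplication of the right side by a rational $\lambda<1$ close to 1. Define
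$$T'_a(x)=\min_\sigma\big(g_a(\sigma)+\lambda M(x-u(\sigma))\big).$$
This is a system of the required form, and $T'_a(u(\sigma))=g_a(\sigma)$. So its fixed points are the $u(\sigma)$, the orders are as prescribed, and it induces $f$ by Lemma 2.4(1). □

## 3 Dimension Two

In this section $f$ is a CLG-function on $\mathcal P_1\times\mathcal P_2$, and $N=|\mathcal P|$. After extending the order of its values to a linear one, we may assume that they lie in $\{1,\dots,N\}$. We first construct a candidate for the difference $v_1-v_2$.

**Lemma 3.1** *There is a map $\delta:\mathcal P\to\{1,\dots,N\}$ that strictly increases along improving switches in coordinate 1, strictly decreases along improving switches in coordinate 2, and is equal on tied neighbors.*

**Proof.** A *step* either changes coordinate 1 without decreasing $f$, or changes coordinate 2 without increasing $f$. It suffices to show that $f$ is constant on every closed walk of steps. Then $\delta$ can be a topological numbering of the strongly connected components.

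Merging steps and allowing trivial ones, we write a closed walk as an alternating sequence of *valleys* $(a_i,b_i)$ and *peaks* $(a_{i+1},b_i)$, $i\in\mathbb Z_n$. We use induction on $n$. The case $n=1$ is trivial.

Let $p=(a_2,b_1)$ be a lowest peak, and let $q=(a_1,b_2)$. Since $p$ is a local maximum of the square $\{a_1,a_2\}\times\{b_1,b_2\}$, we have $f(q)\le f(p)$. So replacing $p$ and its two valleys by the single valley $q$ gives a shorter closed walk. By induction $f$ is constant on that walk. It contains one of the old peaks, so $f(q)=f(p)$.

If the square is degenerate, then $p$ and $q$ are the two removed valleys, and we are done. Otherwise the removed valleys are local minima of the square, so they have equal values. One of them lies on a path of maxima from $p$ to $q$, so both have value $f(p)$. □

**Theorem 3.2 (Dimension two)** *Every CLG-function of dimension two is induced by a plain game.*

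**Proof.** Let $K=2N$ and $t(\sigma)=-K^{-f(\sigma)}$. For a small rational $\varepsilon>0$ put
$$v(\sigma)=\big(t(\sigma)+\varepsilon\delta(\sigma),\ t(\sigma)\big).$$
Both entries increase strictly with $f$, and tied neighbors have equal vectors.

Consider a line, and on it strategies $\sigma,\sigma'$ with consecutive distinct values $f(\sigma)<f(\sigma')$. The ratio
$$s=\frac{|\delta(\sigma')-\delta(\sigma)|}{t(\sigma')-t(\sigma)}$$
lies between $K^{f(\sigma)}$ and $K^{f(\sigma)+1}$. So these ratios do not decrease as we move up the line.

For $a\in\mathcal P_1$, interpolate $v_1$ linearly as a function of $v_2$ through the points of the line $\{a\}\times\mathcal P_2$. The slopes are $1-\varepsilon s$. For $b\in\mathcal P_2$, interpolate $v_2$ as a function of $v_1$ through the points of $\mathcal P_1\times\{b\}$. The slopes are $1/(1+\varepsilon s)$.

In both cases the slopes lie in $(0,1)$ and do not increase, so the interpolant is the minimum of its affine pieces. Take this minimum as the map of the action, or a constant if the whole line is tied. The fixed points are the vectors $v(\sigma)$, and Lemma 2.3(2) gives a plain game. □

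In particular, the Holt–Klee condition can fail for stochastic games with only two Max vertices, since the 'double twist' of [5] is covered by the theorem.

## 4 Dimension Three

We build a counterexample by patching one-player games together. We first describe these games.

**Definition 4.1 (Network)** *A* network *has vertices $1,2,3$, taken modulo 3. The actions at $j$ are some* forward arcs *to $j+1$, some* backward arcs *to $j-1$, and two* exits *$e_j$ and $e'_j$ with payoffs $10j$ and $10j+30$. The arcs are numbered by distinct positive integers.* □

Give the arcs rational weights $w_a\in[-1,1]$. A *circuit* is a cycle of the underlying undirected multigraph, traversed in a chosen direction. Its weight is the sum of its arc weights, with a minus sign for each arc traversed against its direction. The weights are *generic* if no circuit has weight zero.

Under a strategy, the play from a vertex ends in an exit or in a directed cycle. The *outcome* of the vertex is the payoff of that exit, or $+\infty$ or $-\infty$ according to the sign of that cycle.

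For a small rational $\theta>0$, give arc number $i$ the *rate* $\theta^i$. For an arc $a$ with head $h$ and rate $\rho_a$, put
$$T_a(x)=w_a+(1-\rho_a)x_h.$$
The map of an exit is its constant payoff. By Lemma 2.3(2) this is a one-player game, which we denote by $D(w)$. We write $\rho(C)$ for the largest rate on a directed cycle $C$.

**Lemma 4.2 (Signs decide)** *For generic $w$ and all sufficiently small $\theta$, the game $D(w)$ has these properties.*

1. *No neighbors are tied. Which of two neighbors is better depends only on the numbering and on the signs of the circuits formed by their arcs.*
2. *A switch that raises the outcome of the switched vertex is improving. An improving switch lowers no outcome.*
3. *Consider an improving switch between exit-free strategies with equal outcomes. Then $\rho(C)$, for the unique cycle $C$, does not increase if the outcomes are $+\infty$, and does not decrease if they are $-\infty$.*

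**Proof.** Let $\theta\to0$. If the play from $j$ ends in an exit, then $v_j$ tends to the payoff plus the weight of the path, and this weight lies in $[-2,2]$. If the play ends in a cycle $C$, then
$$v_j=(w(C)+o(1))/\rho(C).\tag{3}$$
Together with Lemma 2.4(1), this gives parts 2 and 3.

For part 1, let two neighbors use the actions $s$ and $a$ at $j$. If the outcomes of $j$ differ, they decide the comparison. Otherwise there are three cases.

**Case 1: both plays from $j$ end in the same exit.** The two paths leave $j$ by different arcs and then merge. So the difference of the values tends to the weight of a circuit.

**Case 2: both plays end in cycles, and the other two vertices do not point at each other.** Then both cycles $C,C'$ pass through $j$. If $\rho(C)\ne\rho(C')$, the rates and the common sign decide by (3). Otherwise the cycles share an arc. Then $w(C')-w(C)$ is the weight of a circuit, and its sign decides.

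**Case 3: both plays end in a cycle $C$ formed by the other two vertices.** The values of these two vertices are the same in both strategies. Let $x$ and $y$ be the values at the heads of $s$ and $a$. The difference at $j$ is
$$(w_a-w_s+y-x)-\rho_ay+\rho_sx.$$
By (3), the value at the tail minus the value at the head of the arc of $C$ with the smaller rate tends to the weight of that arc. Hence the bracket tends to the weight of a circuit. If $\rho_a,\rho_s<\rho(C)$, the other two terms tend to zero. Otherwise the term with the larger rate is unbounded and dominates, and its sign is determined by that of $w(C)$. □

Suppose signs are assigned to the directed cycles of a network, not necessarily by weights. Outcomes are then still defined. Call a strict function *faithful* if every switch that raises the outcome of the switched vertex is improving.

For $i=0,\dots,3$, let $z_i$ be the strategy that uses $e'_j$ for $j\le i$ and $e_j$ for $j>i$. The payoffs of these four strategies are
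$$(10,20,30),\quad(40,20,30),\quad(40,50,30),\quad(40,50,60).$$
So for a faithful function, every arc at $j$ improves $z_{j-1}$ and worsens $z_j$.

**Lemma 4.3 (Ladder)** *Let $f$ be faithful. Let $\zeta$ consist of a negative 2-cycle and the exit $e_l$ at the third vertex $l$, and let $\tau$ be a positive directed triangle. Then every arc at $l$ worsens $\zeta$, and there is an improving path from $\zeta$ through $z_0,z_1,z_2,z_3$ to $\tau$.*

**Proof.** An arc at $l$ leads into the negative cycle, which proves the first claim.

Starting from $\zeta$, switch the two vertices of the cycle to their lower exits, the smaller vertex first. This reaches $z_0$. Continue to $z_1,z_2,z_3$, and then switch to the arcs of $\tau$ in the order $1,2,3$. Each switch raises the outcome of the switched vertex. □

Two-dimensional unique sink orientations are known to be acyclic; see [7, 10]. We need this fact under local hypotheses, so we include a proof.

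**Lemma 4.4** *Suppose that in an orientation of a two-dimensional hyperstructure every line is acyclic, and every $2\times2$ square has exactly one source and one sink. Then the orientation is acyclic.*

**Proof.** A shortest directed cycle has no chord. After renaming the actions, its vertices are $(i,i)$ and $(i+1,i)$ for $i\in\mathbb Z_n$, where $n\ge3$.

Any other vertex $(i,l)\in\mathbb Z_n^2$ is adjacent to two disjoint pairs of consecutive cycle vertices, one pair in each of its lines. Suppose these four edges include both an entering and a leaving one. Then one pair supplies an entering edge and the other a leaving edge. Lines are transitive, so we may enter from the earlier vertex of the first pair and leave to the later vertex of the second. These two edges bypass at least three edges of the cycle, a contradiction. So $(i,l)$ has one of two *types*: all four edges enter, or all four leave.

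Consider a square with two opposite corners on the cycle and the other two off it. The latter have different types, since otherwise the square has two sinks or two sources. Thus $(i,l)$ and $(l+1,i)$ have different types. Applying this twice shows that the type depends only on $s=i-l\notin\{0,1\}$, and that $s$ and $1-s$ have different types. Comparing $(i,l)$ with $(l,i)$ shows that $s$ and $-s$ have different types when $s\ne-1$.

Now $s=(n+1)/2$ gives a contradiction for odd $n$, and $s=n/2$ gives one for even $n$. □

**Theorem 4.5 (No local axioms)** *For every $k\ge3$ there is a CU-function $f_k$ of dimension three, with $4k+4$ actions per coordinate, such that:*

1. *each restriction of $f_k$ to at most $k$ actions per coordinate is induced by a one-player game;*
2. *$f_k$ is not induced by any marked game.*

**Proof.** Let $m=2k+1$. For $j=1,2,3$ and $i\in\mathbb Z_m$, take an arc $F_{j,i}$ from $j$ to $j+1$ and an arc $B_{j,i}$ from $j+1$ to $j$. Fix a numbering of these arcs.

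*The local games.* With exponents reduced to $\{0,\dots,m-1\}$, put
$$\omega_{1,i}=\omega_{2,i}=2^i,\qquad\omega_{3,i}=-2^i-2^{i+1}.$$
For fixed $j$ these numbers are distinct. Moreover, $\omega_{1,p}+\omega_{2,q}+\omega_{3,i}=0$ exactly when $\{p,q\}=\{i,i+1\}$.

For $r\in\mathbb Z_m$, delete the arcs $F_{3,r}$ and $B_{3,r}$. Let $c(i)\in\{0,\dots,m-1\}$ be the residue of $i-r-1$, so that $c(i+1)=c(i)+1$ for $i\ne r$. For a small rational $\varepsilon>0$ define
$$\omega^r_{1,i}=\omega_{1,i}+2\varepsilon c(i),\qquad\omega^r_{2,i}=\omega_{2,i},\qquad\omega^r_{3,i}=\omega_{3,i}-\varepsilon(2c(i)+1),$$
$$w^r(F_{j,i})=\omega^r_{j,i}-\varepsilon^2,\qquad w^r(B_{j,i})=-\omega^r_{j,i}-\varepsilon^2.$$

Up to the direction of traversal, the circuits of the remaining network are as follows.

- The directed cycle $F_{j,i},B_{j,i}$ has weight $-2\varepsilon^2$.
- Any other circuit of length two has weight $\omega_{j,p}-\omega_{j,q}+O(\varepsilon)$ with $p\ne q$.
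- A circuit of length three has weight $\omega^r_{1,p}+\omega^r_{2,q}+\omega^r_{3,i}+O(\varepsilon^2)$. This is $\varepsilon+O(\varepsilon^2)$ for $(p,q)=(i+1,i)$, and $-\varepsilon+O(\varepsilon^2)$ for $(p,q)=(i,i+1)$. In all other cases it is bounded away from zero.

So $w^r$ is generic, and the sign of a circuit is the same for every $r$ that does not delete it. Scale all weights into $[-1,1]$.

*The function.* A substructure with at most $k$ actions per coordinate contains at most $2k<m$ of the arcs $F_{3,i},B_{3,i}$. It therefore survives the deletion for some $r$. Direct each edge as in any game $D(w^r)$ that contains both its ends. By Lemma 4.2(1), the choice of $r$ does not matter.

Suppose this orientation has a directed cycle. By Lemma 4.2(2), all outcomes are constant along it. If some strategy on it uses an exit, then all of them use that exit. Otherwise $\rho(C)$ is constant by Lemma 4.2(3), so all of them use the arc with this rate. In both cases one coordinate is constant. This contradicts Lemma 4.4, whose hypotheses hold by Lemma 2.4(3) because $k\ge3$.

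Let $f_k$ be a topological numbering of the orientation. It is faithful and satisfies claim 1. Two local maxima of a substructure would also be local maxima of the substructure they span. That substructure has at most two actions per coordinate, so Lemma 2.4(3) rules this out. The same holds for minima, so $f_k$ is CU.

*No game induces it.* By Lemma 2.3(1), it suffices to rule out a system. The $2m$ directed triangles
$$\{F_{1,i+1},F_{2,i},F_{3,i}\},\qquad\{B_{1,i},B_{2,i+1},B_{3,i}\}\qquad(i\in\mathbb Z_m)$$
are positive and partition the arcs. The $3m$ cycles $\{F_{j,i},B_{j,i}\}$ are negative and also partition the arcs.

Let $a$ be an arc from $j$ to $h$, and let $l$ be the third vertex. Let $\tau_a$ be the listed triangle containing $a$. Let $\zeta_a$ consist of the listed 2-cycle containing $a$ and the exit $e_l$.

By Lemmas 4.3 and 2.4(1), the largest entry of $v(\tau_a)-v(\zeta_a)$ is positive. By Lemma 2.4(2), it is not attained at $j$, where both strategies use $a$. It is not attained at $l$ either, since every arc at $l$ worsens $\zeta_a$. So it is attained only at $h$, and
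$$v_j(\tau_a)-v_h(\tau_a)<v_j(\zeta_a)-v_h(\zeta_a).\tag{4}$$

Sum (4) over all arcs. The left sides cancel around each triangle, and the right sides cancel around each 2-cycle. We obtain $0<0$, a contradiction. □

Thus the local test for CLG-functions [3, Theorem 4.4] has no analog for one-player games, plain games, or marked games, however large a bound we put on the size of the tested substructures.

## 5 Hypercubes

To obtain a binary example we replace each coordinate by a binary tree, as in the usual reduction of games to outdegree two. A game inducing the new function need not respect these trees, so the impossibility has to be proved again. The freedom in Lemma 2.5 lets us lift the ladder.

**Theorem 5.1** *For every $k\ge2$ there is a CU-function on the hypercube of dimension $24k+21$ that is not induced by any marked game, although its restriction to each $k$-face is induced by a marked game.*

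**Proof.** Start with $f=f_{2k+1}$, which has $8k+8$ actions per coordinate. Arrange each $\mathcal P_j$ as the leaves of a binary tree. The root separates the exits from the arcs. One child of the root, the *exit node*, separates $e_j$ from $e'_j$. The other child, the *direction node*, separates forward from backward arcs.

The $3(8k+7)$ inner nodes are the coordinates of the hypercube. A vertex $x$ of the hypercube selects a child of each inner node, and hence a leaf below each node. The leaves selected by the three roots form a strategy $\sigma(x)$. The nodes on the paths to these three leaves are *active*.

*The function.* Choose admissible orders $<_{\sigma,j}$ subject to two requirements.

1. For $\sigma=z_{j-1}$, at each node of the arc subtree of tree $j$, all leaves on the 0-side are above all leaves on the 1-side. For $\sigma=z_j$ the reverse holds.
2. If the outcome of $j$ under $\sigma$ is infinite, then $e_j$ is above $e'_j$.

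The first is possible because all arcs at $j$ improve $z_{j-1}$ and all of them worsen $z_j$. The second is possible because the two exits then both improve or both worsen $\sigma$.

Declare a flip of a node in tree $j$ improving at $x$ if it raises the leaf selected by that node in the order $<_{\sigma(x),j}$. An active flip is then directed as in $f$, and an inactive flip does not change $\sigma(x)$. So every edge gets a well-defined direction.

A directed cycle would contain no active flip, since such flips increase $f$. A deepest node flipped on the cycle would then move back and forth between the same two leaves under the same order, which is impossible. Let $g$ be a topological numbering of the orientation.

*Small faces.* Fix a $k$-face. Let $A_j$ be the set of leaves selected somewhere on this face by the root or by a free node of tree $j$. Each such leaf is reached through fixed nodes from the root or from a child of a free node. Hence $|A_j|\le2k+1$.

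By Theorem 4.5(1), Lemma 2.5 applies to $f$ on $A_1\times A_2\times A_3$ with the chosen orders. In the resulting game, replace each marked vertex by its tree. Mark the free nodes, keep only the selected edge at each fixed node, and send the leaves outside $A_j$ to a sink.

At $x$, a free node that selects the leaf $a$ has value $T'_a(u(\sigma(x)))$, up to the common affine change. For an active node in tree $j$ this equals $u_j(\sigma(x))$. So both active and inactive flips are directed as in $g$, and the game induces $g$ on the face.

In particular, every 2-face has a unique local maximum. An injective function on a hypercube with this property is CU [15], so $g$ is CU.

*No game induces $g$.* Suppose a system does. Take $a,j,h,l,\tau_a,\zeta_a$ as in the proof of Theorem 4.5. Let $x_a$ be the best vertex with $\sigma(x_a)=\zeta_a$, and let $y_a$ be the worst vertex with $\sigma(y_a)=\tau_a$. By requirement 2, all three exit nodes select the lower exits in $x_a$ and the higher exits in $y_a$.

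The ladder lifts to an improving path from $x_a$ to $y_a$. First flip two roots to reach $z_0$. Then, for $i=1,2,3$ in turn:

- set all nodes of the arc subtree of tree $i$ to 0;
- flip the exit node of tree $i$, passing from $z_{i-1}$ to $z_i$;
- set to 1 those nodes of that arc subtree that are 1 in $y_a$.

Finally flip the three roots in order. The inactive flips on this path are improving by requirement 1.

So the largest entry of $v(y_a)-v(x_a)$ is positive. By Lemma 2.4(2), at any node attaining it the two vertices differ, and flipping that node improves $x_a$ and worsens $y_a$. By the choice of $x_a$ and $y_a$, the node is active in both.

Only two nodes are active in both and differ: the root of tree $l$ and the direction node of tree $h$. Flipping the former worsens $x_a$. So the largest entry is attained only at the latter.

Hence (4) holds with $y_a,x_a$ in place of $\tau_a,\zeta_a$, and with the direction nodes of trees $j,h$ in place of $j,h$. Summing over all arcs again gives $0<0$. □

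## 6 Application to Parity Games

We use the evaluation of Vöge and Jurdziński [14]. Rank the $n$ vertices of a parity game by color, breaking ties in a fixed way. Write $\kappa(x)\in\{1,\dots,n\}$ for the rank of $x$. Put $s_x=1$ if the color of $x$ is even, and $s_x=-1$ otherwise.

A pair of positional strategies produces from each vertex a *lasso*, that is, a simple path that closes into a loop. Its *profile* is $(u,S,e)$, where $u$ is the highest-ranked vertex of the loop, $S$ is the set of vertices of the lasso ranked above $u$, and $e$ is the number of moves before the first visit to $u$.

Profiles are compared first by $s_u\kappa(u)$. Next they are compared by $S$: the highest-ranked vertex of the symmetric difference is an advantage if it is even, and a disadvantage if it is odd. Last they are compared by $-s_ue$.

**Definition 6.1 (Marked parity game)** *Mark $d$ vertices of Player 0. Let $val_\sigma(x)$ be the maximum, over positional strategies of Player 0 that agree with $\sigma$, of the minimum, over positional strategies of Player 1, of the profile from $x$. Inducing a function is defined as in Definition 2.1, with $val_\sigma(j)$ in place of $v_j(\sigma)$.* □

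The first part of the next lemma goes back to [14]. We prove both parts together.

**Lemma 6.2**

1. *Every parity game has a pair of positional strategies that is a saddle point, among positional strategies, for the profile from every vertex.*
2. *A strict function induced by a marked parity game is induced by a marked stochastic game.*

**Proof.** Let $\eta_x=(4n)^{\kappa(x)}$ and $R_x=s_x\kappa(x)H$, with $H$ large. The map
$$\nu(u,S,e)=R_u+2n\sum_{y\in S}s_y\eta_y-s_ue\eta_u$$
is strictly increasing on profiles, and its value lies in $I_u=[R_u-H/3,R_u+H/3]$. For $t\in I_u$ put
$$\phi_x(t)-t=\begin{cases}-s_u\eta_u&\text{if }\kappa(u)>\kappa(x),\\2ns_x\eta_x-s_u\eta_u&\text{if }\kappa(u)<\kappa(x),\\\operatorname{median}(-n\eta_x,\ R_x-t,\ n\eta_x)&\text{if }u=x.\end{cases}$$

From left to right, the intervals are those of the odd vertices by decreasing rank, followed by those of the even vertices by increasing rank. Inspecting them in this order shows that $\phi_x(t)-t$ is nonincreasing, starts positive, and ends negative. Extend it linearly between the intervals and as a constant beyond them. For large $H$, each $\phi_x$ is nondecreasing and 1-Lipschitz, and maps $[-(n+1)H,(n+1)H]$ into itself.

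Fix a pair of positional strategies, and let $x'$ denote the successor of $x$. The $\nu$-values of the profiles solve the equations $t_x=\phi_x(t_{x'})$. This solution is unique. Indeed, the composition $G$ of the maps around a loop with top vertex $u$ is constant near its fixed point $R_u$, and $G(t)-t$ is nonincreasing. By compactness, the solution of the contracting equations $t_x=\phi_x(\lambda t_{x'})$ tends to this solution as $\lambda\uparrow1$.

Now replace $t_{x'}$ by the maximum over all successors at vertices of Player 0, and by the minimum at vertices of Player 1. For $\lambda<1$ these equations are monotone and contracting, so the optimal successors in their solution form a saddle point. One pair of strategies occurs along a sequence $\lambda\uparrow1$, which proves part 1.

For an edge $a=(j,y)$ leaving a marked vertex, put $T_a(x)=\phi_j(\lambda t_y)$. Here $t$ equals $x$ at the marked vertices and solves the max/min equations elsewhere. This is a system, and the entries of its fixed points tend to $\nu(val_\sigma(j))$. For $\lambda$ near 1 it preserves all strict comparisons. Part 2 now follows from Lemma 2.5. □

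So the functions of Theorems 4.5 and 5.1 are not induced by parity games either. In dimension two there is again no obstacle.

**Theorem 6.3** *Every CU-function of dimension two is induced by a marked parity game.*

**Proof.** Let $f$ and $\delta$ be as in Section 3. After an action $a\in\mathcal P_1$, Player 0 names a strategy $\pi$ with $\pi_1=a$. Player 1 then either stops in a self-loop of color $2f(\pi)$, or moves to vertex 2 through a vertex of color $2N+2\delta(\pi)$. After an action $b\in\mathcal P_2$, Player 0 names a strategy $\pi$ with $\pi_2=b$. Player 1 either stops in the same self-loop of $\pi$, or moves to vertex 1 through a vertex of color $2N+2\delta(\pi)-1$. All other vertices have color 0.

Fix $\sigma$. By always naming $\sigma$, Player 0 obtains the self-loop of $\sigma$ or a loop with a higher even color.

Conversely, let Player 1 stop exactly when $f(\pi)\le f(\sigma)$. If the play never stops, the strategies $\pi$ and $\pi'$ named after vertices 1 and 2 are better neighbors of $\sigma$. Then $\delta(\pi)<\delta(\sigma)<\delta(\pi')$, so the top color of the loop is odd.

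Thus, at both marked vertices, the first component of $val_\sigma$ is the self-loop of color $2f(\sigma)$. The game therefore induces $f$. □

In dimension three, parity games are weaker than stochastic games. As in the classical analysis of parity games [16], the proof looks at a highest color.

**Theorem 6.4 (Separation)** *Some CU-function on the $6\times6\times6$ hyperstructure is induced by a one-player stochastic game, but not by any marked parity game.*

**Proof.** Take the network with two arcs, of weights $2/3$ and $-1$, for each ordered pair of distinct vertices. These weights are generic. Let $f$ be a topological numbering of the improving switches of $D(w)$. By Lemmas 4.2 and 2.4(3), it is a faithful CU-function.

Every arc $a$ lies on a positive directed triangle, since $\frac23+\frac23-1>0$. It also forms a negative 2-cycle with the opposite arc $\bar a$ of the other weight. Let $\zeta_a=\zeta_{\bar a}$ consist of this cycle and the lower exit at the third vertex.

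Suppose a marked parity game induces $f$. Then an improving switch lowers the value of no vertex. To see this, allow both actions at the switched vertex and apply Lemma 6.2(1). One of the two actions is optimal from every vertex, and it must be the better one.

Let $a$ be an arc from $j$ to $h$, with third vertex $l$. Let $G_a=G_{\bar a}$ be the parity game in which $j$ and $h$ must use $a$ and $\bar a$, and $e'_l$ is deleted. All arcs at $l$ worsen $\zeta_a$, so the values of $G_a$ are $val_{\zeta_a}$. Fix a saddle point strategy $\beta_a=\beta_{\bar a}$ of Player 1 in $G_a$. For every positive triangle $\tau$, fix a saddle point strategy $\alpha_\tau$ of Player 0 in the game where the marked vertices follow $\tau$.

Let $a\in\tau$. The ladder switches every coordinate, so
$$val_\tau(j)>val_{\zeta_a}(j).\tag{5}$$
The play from $j$ under $\alpha_\tau$ and $\beta_a$ must therefore visit $h$. Otherwise it is a play of $G_a$, and its profile is at least $val_\tau(j)$ and at most $val_{\zeta_a}(j)$. Let $p(\tau,a)$ be the simple path that this play traces from $j$ to its first visit to $h$.

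Let $x$ be the highest-ranked vertex on all these paths, over all positive triangles and all their arcs. Choose $\tau$ and $a$ such that $x$ lies on $p(\tau,a)$, say after $e$ moves. Two closed walks begin with $p(\tau,a)$:

- the concatenation of the three paths belonging to $\tau$, which is consistent with $\alpha_\tau$;
- the path $p(\tau,a)$ followed by $p(\tau',\bar a)$, for any positive triangle $\tau'$ containing $\bar a$. This walk lies in $G_a$ and is consistent with $\beta_a$.

In either walk, follow the initial segment from $j$ to $x$. Then continue until the first return to this segment, and erase all cycles from the continuation. The result is a lasso whose loop contains $x$, so its profile is $(x,\emptyset,e)$.

The first lasso shows that $val_\tau(j)\le(x,\emptyset,e)$. The second shows that $(x,\emptyset,e)\le val_{\zeta_a}(j)$. This contradicts (5). □

**Corollary 6.5** *Consider the CU-functions induced by marked parity games, those induced by marked stochastic games, and all CU-functions. In dimension two these three classes coincide. In dimension three each is strictly contained in the next.* □

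## 7 Conclusions

We compared CLG-functions with the games they were designed to describe, allowing games of any size. The CLG axioms describe stopping stochastic games exactly in dimension two. In dimension three they do not, and no further axioms on substructures of bounded size can close the gap. The same holds on hypercubes for marked games. In dimension three the improving switches also distinguish parity games from stochastic games.

Three questions remain open. We do not know whether the functions induced by parity games have a local description in each fixed dimension; the obstruction in Theorem 6.4 has constant size. The games on the faces in Theorem 5.1 use unmarked Max vertices, and it would be interesting to make them plain. Finally, we have not determined the smallest hypercube that carries a CU-function induced by no game.

## References

[1] M. Akian, S. Gaubert, and A. Hochart. Minimax representation of nonexpansive functions and application to zero-sum recursive games. *Journal of Convex Analysis*, 25, 2018.

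[2] J. Baligács, Y. Disser, and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[3] H. Björklund, S. Sandberg, and S. Vorobyov. On combinatorial structure and algorithms for parity games. Technical Report 2003-002, Department of Information Technology, Uppsala University, 2003.

[4] A. Condon. The complexity of stochastic games. *Information and Computation*, 96:203–224, 1992.

[5] S. Felsner, B. Gärtner, and F. Tschirschnitz. Grid orientations, $(d,d+2)$-polytopes, and arrangements of pseudolines. *Discrete & Computational Geometry*, 34(3):411–437, 2005.

[6] J. Foniok, B. Gärtner, L. Klaus, and M. Sprecher. Counting unique-sink orientations. arXiv:1012.1573, 2010.

[7] B. Gärtner, W. D. Morris, and L. Rüst. Unique sink orientations of grids. *Algorithmica*, 51(2):200–235, 2008.

[8] L. Klaus. A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827, 2014.

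[9] M. Maat. Connecting strategy improvement, the simplex algorithm and lopsidedness. arXiv:2509.16075, 2025.

[10] S. M. Roch. Signotopes induce unique sink orientations on grids. arXiv:2604.04097, 2026.

[11] D. Scott and P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23:113–128, 1958.

[12] T. Szabó and E. Welzl. Unique sink orientations of cubes. In *42nd IEEE Symposium on Foundations of Computer Science*, pages 547–555, 2001.

[13] A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 40:1635–1660, 1969.

[14] J. Vöge and M. Jurdziński. A discrete strategy improvement algorithm for solving parity games. In *CAV 2000*, volume 1855 of *Lecture Notes in Computer Science*, pages 202–215, 2000.

[15] K. Williamson Hoke. Completely unimodal numberings of a simple polytope. *Discrete Applied Mathematics*, 20:69–81, 1988.

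[16] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, 200:135–183, 1998.
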